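# On the Limits of Debiased Model-Agnostic Meta-Reinforcement Learning with Gaussian Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

The convergence theory of Stochastic Gradient Meta-Reinforcement Learning (SG-MRL) assumes a bounded score function, and its authors ask whether this assumption can be removed. We show that it cannot be removed for Gaussian policies whose mean and log standard deviation are linear in the parameter. For these policies, the expected return and the original MAML objective are infinitely differentiable. Nevertheless, we construct a task with two parameters on which the SG-MRL objective with two or more adaptation steps is *nowhere differentiable*, for every inner step size and every batch size. We determine the worst-case regularity of the objective, with its exact exponent, for every number of steps. Smooth rewards do not remove the obstruction: three steps can make the objective non-differentiable almost everywhere when the expected return is a cosine. Finally, we show that a floor on the variance restores convergence.

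## 1 Introduction

Model-Agnostic Meta-Learning (MAML) [2] looks for an initial policy that performs well after a few policy gradient steps on a new task. Its original objective uses exact gradients in these steps, although a deployed agent has only sampled ones. Fallah, Georgiev, Mokhtari and Ozdaglar [1] therefore study the expected return $V_\zeta$ after $\zeta$ *stochastic* steps. They show that $V_\zeta$ has a Lipschitz gradient and bound the complexity of finding an approximate stationary point with their method, SG-MRL.

Their analysis requires the score $\nabla\log\pi$ to be bounded, and they propose the unbounded case as future work. This case includes Gaussian policies, the usual choice in continuous control. The restriction looks technical, because a Gaussian score has finite moments of every order and Gaussian exploration turns any bounded reward into a smooth expected return. We show that it is essential once the variance is adapted along with the mean.

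**Contributions.** Let $\alpha$ be the inner step size, $N$ the inner batch size, and $R$ a bound on the return. We show that the regularity of $V_\zeta$ for linear Gaussian policies is governed by

$$\lambda:=\frac{N}{2\alpha R}.$$

- With one step, the worst-case Hölder exponent is exactly $\lambda$. In particular, a locally Lipschitz gradient is guaranteed when $\alpha R<N/4$ and can fail everywhere when $\alpha R>N/4$.
- With $\zeta\ge2$ steps, the worst-case modulus of continuity at distance $\delta$ is $(\log\cdots\log(1/\delta))^{-\lambda+o(1)}$, with $\zeta-1$ logarithms. One fixed task attains this exponent at every point, for all $\alpha$, $N$ and $\zeta$. On that task, the approximate stationary points sought in [1] do not exist.
- With $\zeta\ge3$ steps, differentiability can fail almost everywhere even if every derivative of the reward is bounded.
- With $\zeta\ge2$ steps, the SG-MRL estimator can have no expectation even when the objective is constant. The rate of [1] does extend under moment bounds that hold uniformly over the whole parameter space.

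**Related work.** Later analyses of MAML treat multiple steps [3], the variance and bias of meta-gradient estimators [4, 5], and federated variants [6]. Meta-gradients are known to grow exponentially with the number of steps in some problems [7]. These works concern differentiable objectives. We are not aware of an earlier example in which finitely many stochastic adaptation steps destroy the differentiability of a smooth problem.

For ordinary policy gradient, bounds on the score can be replaced by bounds on its moments [8, 9]. Our positive result is a direct adaptation of that idea. The growth of gradient noise as a Gaussian policy becomes deterministic is also known [10], and [11] studies how this noise varies over the parameter space.

The closest negative result is that of Wang, Herbert and Gao [12], who obtain non-differentiable returns from chaotic dynamics over an infinite horizon. Our trajectories contain three actions, and our returns are smooth. Tails that depend on the ratio of step size to batch size appear in the stationary law of stochastic gradient descent [13], whereas here they arise after one step. Our last step in proving nowhere differentiability is the classical frequency-localization argument for Weierstrass series; see [14].

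## 2 Problem formulation

We use the formulation of [1]. The objective there is an average over finitely many tasks. Our upper bounds hold task by task and our examples use one task, so we omit the task index.

A task is a Markov decision process with countably many states, real actions, time steps $0,\dots,H$, and nonnegative measurable rewards. For a trajectory $\tau$, write $\mathcal R^h(\tau)=\sum_{t\ge h}\gamma^t r(s_t,a_t)$. We assume that the return $\mathcal R=\mathcal R^0$ is at most $R$, and denote its expectation by $J(\theta)$.

Starting from $\theta_0=\theta\in\mathbb R^d$, adaptation draws a batch $\mathcal D_t$ of $N$ independent trajectories at $\theta_t$ and sets

$$\theta_{t+1}=\theta_t+\alpha\tilde\nabla J(\theta_t,\mathcal D_t),\qquad \tilde\nabla J(\theta,\mathcal D)=\frac1{|\mathcal D|}\sum_{\tau\in\mathcal D}\sum_{h=0}^H\mathcal R^h(\tau)\nabla\log\pi(a_h|s_h;\theta).\tag{1}$$

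The objective is $V_\zeta(\theta)=\mathbb E[J(\theta_\zeta)]$. Replacing $\tilde\nabla J$ by $\nabla J$ in (1) gives the original MAML objective $\hat V_\zeta$.

### 2.1 The SG-MRL estimator

Let $U_t=\partial\theta_t/\partial\theta$, with the data held fixed, and let $S_t$ be the sum of the scores of all actions in $\mathcal D_t$. Draw $D_o$ further trajectories $\mathcal D_o$ at $\theta_\zeta$, and let $\tilde J$ be their average return. SG-MRL takes ascent steps of size $\beta$ along the average of $B$ independent copies of

$$Y=U_\zeta^\top\tilde\nabla J(\theta_\zeta,\mathcal D_o)+\tilde J\sum_{t<\zeta}U_t^\top S_t.\tag{2}$$

The expression for $U_t$ printed in [1] contains an outer-product term that is absent from the Jacobian of (1). We use the exact Jacobian, as in [4]. Our negative results hold for both versions.

### 2.2 Linear Gaussian policies

A linear Gaussian policy draws

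$$a=\phi(s)^\top\theta+\sigma\xi,\qquad \sigma=\exp(\psi(s)^\top\theta),\qquad \xi\sim\mathcal N(0,1),$$

where $\|\phi(s)\|,\|\psi(s)\|\le1$. We call $\xi$ the standardized action. The score is

$$\nabla\log\pi(a|s;\theta)=\frac{\xi}{\sigma}\,\phi(s)+(\xi^2-1)\,\psi(s).\tag{3}$$

Every derivative of $\log\pi$ has moments of all orders, bounded on bounded sets of parameters. As a result, $J$ and $\hat V_\zeta$ are infinitely differentiable (Appendix A).

## 3 Variance collapse during adaptation

All our examples follow one template. We take $R=1$, since rescaling the rewards is equivalent to rescaling $\alpha$. We also take $\gamma=1$. Any $\gamma\in(0,1)$ gives the same process after the reward at time $h$ is divided by $\gamma^h$.

Let $\theta=(x,y)$ and $H=2$. The initial state is uniform on $\{\mathsf A,\mathsf B,\mathsf C\}$, and transitions do not depend on actions.

| State | Mean | $\log\sigma$ | Reward | Next state |
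|---|---|---|---|---|
| $\mathsf A$ | $0$ | $x$ | $1$ | $\mathsf O$ |
| $\mathsf B$ | $x$ | $-x$ | $1$ | $\mathsf O$ |
| $\mathsf O$ | $0$ | $0$ | $0$ | $\mathsf O$ |
| $\mathsf C$ | $x$ | $0$ | $0$ | $\mathsf C'$ |
| $\mathsf C'$ | $y$ | $0$ | $1/2$ | a random final state |
| final state $s$ | $y$ | $-x$ or $0$ | $r_s(a)\in[0,1/2]$ | none |

The examples differ only in their final states. Put $\kappa=\alpha R/N=1/(2\lambda)$. By (3), a trajectory contributes $\kappa$ times the following vector to the update, according to its initial state:

$$\mathsf A:\ (\xi^2-1,\,0),\qquad \mathsf B:\ (e^x\xi-\xi^2+1,\,0),\qquad \mathsf C:\ \big(\tfrac12+r_s(a)\big)(\xi',\xi'')+r_s(a)\nabla\log\pi(a|s;\theta).\tag{4}$$

Here $\xi',\xi''$ are the standardized actions at $\mathsf C,\mathsf C'$, and $(s,a)$ is the final state and action.

State $\mathsf A$ gives $x$ an exponential tail after one step. State $\mathsf B$ can then exponentiate $x$ at each later step. Neither state moves $y$, so the adapted policy reads the final reward near $y$ at resolution $e^{-x}$, which is extremely fine with non-negligible probability. States $\mathsf C$ and $\mathsf C'$ add Gaussian noise to the parameter whenever a final state is visited during adaptation. This noise prevents such visits from cancelling the effect.

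## 4 Theoretical results

Let $\ell_0(u)=u$ and $\ell_{j+1}(u)=\log\ell_j(u)$, for large $u$.

**Definition 1.** A function $f$ has *regularity $(j,q)$* at $\theta$ if there is a polynomial $P$ such that

$$|f(\theta+h)-P(h)|=O\big(\ell_j(1/\|h\|)^{-q}\big)\qquad\text{as }h\to0.$$

Regularity $(0,q)$ is pointwise Hölder regularity of order $q$. Differentiability implies regularity $(0,1)$, and a Lipschitz gradient near $\theta$ implies regularity $(0,2)$. For $j\ge1$, the polynomial can be taken constant, and any positive Hölder exponent implies regularity $(j,q)$ for every $q$.

### 4.1 The exact regularity of the objective

We first state what is always true.

**Theorem 1.** *Consider any task with a linear Gaussian policy. For every $\zeta\ge1$ and $0<q<\lambda$, the function $V_\zeta$ has regularity $(\zeta-1,q)$ at every point. Moreover, $V_1$ belongs locally to the Hölder class $C^q$ for every non-integer $q<\lambda$.*

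Our main result shows that this cannot be improved.

**Theorem 2.** *There is a task with a linear Gaussian policy, two parameters, six states and continuous rewards such that, for every $\alpha>0$, $N\ge1$, $\zeta\ge1$ and $q>\lambda$, the function $V_\zeta$ has regularity $(\zeta-1,q)$ at no point of $\mathbb R^2$.*

**Corollary 1.** *For linear Gaussian policies, the following hold.*

*i) If $\alpha R<N/4$, then $\nabla V_1$ is locally Lipschitz on every task. If $\alpha R>N/4$, then on the task of Theorem 2, $V_1$ has a Lipschitz gradient on no open set.*

*ii) If $\alpha R<N/2$, then $V_1$ is continuously differentiable on every task. If $\alpha R>N/2$, it is nowhere differentiable on the task of Theorem 2.*

*iii) If $\zeta\ge2$, then on that task $V_\zeta$ is nowhere differentiable and nowhere Hölder continuous, for all $\alpha$ and $N$.*

Part iii) applies to every meta-training algorithm, since there is no point with $\|\nabla V_\zeta\|\le\epsilon$ to return, for any $\epsilon$. It also rules out guarantees that require a locally Lipschitz objective. On the same task, $\hat V_\zeta$ is infinitely differentiable.

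### 4.2 Smooth rewards

In Theorem 2, adaptation exposes a rough reward that the policy would otherwise smooth out. With one more step, adaptation creates the roughness itself.

**Theorem 3.** *There is a task with a linear Gaussian policy, two parameters and countably many states that has the following properties.*

*i) Transitions do not depend on actions, and $\sup_{s,a}|\partial_a^jr(s,a)|<\infty$ for every $j$.*

*ii) The expected return is $J(x,y)=c_0+c_1\cos y$ for constants $c_0,c_1>0$.*

*iii) For every $\alpha>0$, $N\ge1$, $\zeta\ge3$ and $q>\lambda$, the function $V_\zeta$ fails to have regularity $(\zeta-2,q)$ at almost every point. In particular, it is non-differentiable almost everywhere.*

### 4.3 Convergence of SG-MRL

The estimator can fail even when the objective is as regular as possible.

**Proposition 1.** *Use the template with one final state, which has $\log\sigma=-x$ and reward $1/2$. Then $V_\zeta\equiv1$, but at every $\theta$,*

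$$\mathbb P(\|Y\|>u)\ge\ell_{\zeta-1}(u)^{-\lambda-o(1)}\qquad\text{as }u\to\infty.$$

*For $\zeta\ge2$, the estimator therefore has no finite moment of positive order. In that case, the SG-MRL iterates are almost surely unbounded under every deterministic schedule for which $BD_o/\beta$ grows at most polynomially in the iteration count.*

These failures occur because the moments of the score are only locally bounded, while one adaptation step can leave any bounded set. Global moment bounds suffice for convergence.

**Proposition 2.** *Consider any policy with positive densities that are $C^3$ in $\theta$ and satisfy*

$$\sup_{s,\theta}\ \mathbb E_{a\sim\pi(\cdot|s;\theta)}\Big[\|\nabla\log\pi\|^2+\|\nabla^2\log\pi\|^2+\|\nabla^3\log\pi\|\Big]<\infty.\tag{5}$$

*For every $\alpha,N,\zeta$, there are finite constants $L_V,G_V$ such that $\nabla V_\zeta$ is $L_V$-Lipschitz, $\mathbb E[Y]=\nabla V_\zeta$, and $\mathbb E\|Y\|^2\le G_V^2$. For $\beta\le1/L_V$, the SG-MRL iterates satisfy*

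$$\frac1K\sum_{k<K}\mathbb E\|\nabla V_\zeta(\theta^{(k)})\|^2\le\frac{2R}{\beta K}+\frac{L_VG_V^2\beta}{B}.$$

This recovers the $O(\epsilon^{-4})$ sample complexity of [1]. Condition (5) holds for a Gaussian policy with linear mean if its variance is fixed, or if $\sigma=\sigma_{\min}+\exp(\psi(s)^\top\theta)$ with $\sigma_{\min}>0$.

**Remark 1.** Suppose $\log\sigma$ is a single state-independent parameter that does not enter the mean. With nonnegative rewards, a step lowers it by at most $\alpha R(H+1)$, and $V_\zeta$ is infinitely differentiable. This protection depends on the sign of the rewards. If we only require $|\mathcal R^h|\le R$, the case $\zeta=1$ of Theorem 2 holds for this parametrization too. Both claims are proved in Appendix F.

## 5 Conclusion and future work

We determined the worst-case regularity of the SG-MRL objective for linear Gaussian policies. The theory of [1] extends to unbounded scores under global moment bounds. It fails under local ones, however small the inner step size or large the inner batch.

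Our examples use specially arranged features, and the oscillations we exhibit have small amplitude when $\lambda$ is large. They obstruct gradient-norm guarantees and the estimator (2), but do not rule out approximate maximization of $V_\zeta$. The behavior for generic features remains open. So does the exact multi-step regularity for a state-independent variance with signed rewards.

## A Intermediate Results

Positive constants $c,C,m$ may change from line to line. They may depend on the task, on $\alpha,N,\zeta,q$, on the order of a derivative, and on a fixed ball containing the initial parameter.

### A.1 General linear Gaussian policies

Let the *data* consist of $\mathcal D_0,\dots,\mathcal D_{\zeta-1}$ and one trajectory $\tau$ drawn at $\theta_\zeta$. For fixed data, each $\theta_t$ is a smooth function of $\theta$, because the rewards in (1) are then constants. We have

$$V_\zeta(\theta)=\int\mathcal R(\tau)\,Q_\theta\,d\nu.\tag{6}$$

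Here $Q_\theta$ is the product of the policy densities of all actions, each evaluated at the appropriate $\theta_t$. The measure $\nu$ contains the initial and transition probabilities and does not depend on $\theta$.

We use the following rule for differentiating integrals. Suppose $F_\theta$ and $\nabla F_\theta$ are integrable, $F_\theta$ is $C^2$ in $\theta$, and $\int\|\nabla^2F_\theta\|d\nu$ is locally bounded. Taylor's formula and Tonelli's theorem give

$$\int|F_{\theta+h}-F_\theta-h^\top\nabla F_\theta|\,d\nu=O(\|h\|^2),\tag{7}$$

so the gradient passes under the integral. Higher derivatives follow by iteration.

The standardized actions in the data are independent standard normals. Write $\langle\theta\rangle=(1+\|\theta\|^2)^{1/2}$ and

$$Z=1+\sum_{\text{all actions}}\xi^2,\qquad \Lambda_t=e^{\langle\theta_t\rangle},\qquad W=Z+\sum_{t\le\zeta}\Lambda_t.$$

Every action drawn at $\theta_t$ has $1/\sigma\le\Lambda_t$.

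**Lemma 1.** *For $\zeta\ge1$, $0<q<\lambda$ and large $u$, we have $\mathbb P(W>u)\le C\ell_{\zeta-1}(u)^{-q}$.*

*Proof.* By (1) and (3),

$$\langle\theta_{t+1}\rangle\le\langle\theta_t\rangle+\kappa\sum_{\xi\in\mathcal D_t}\big(\Lambda_t|\xi|+\xi^2+1\big)\le C\Lambda_tZ.\tag{8}$$

Fix $q'\in(q,\lambda)$. Since $q'\kappa<1/2$, the first inequality gives $\mathbb E\Lambda_1^{q'}\le C$. Hence the event $\{\Lambda_1\le v,\ Z\le\log^2v\}$ has probability at least $1-Cv^{-q'}$.

Put $E_1=v^{q'/q}$ and $E_{t+1}=e^{E_t}$. We claim that on this event, for large $v$, we have $\Lambda_t\le E_t/\log^3v$ for $1\le t\le\zeta$. This is clear for $t=1$. If it holds for $t$, then (8) gives $\log\Lambda_{t+1}\le CE_t/\log v\le E_t/2$. Thus $\Lambda_{t+1}\le E_{t+1}^{1/2}$, which proves the claim.

It follows that $W\le E_\zeta$ on the event. Choose $v$ so that $E_\zeta=u$, that is, $v^{q'}=\ell_{\zeta-1}(u)^q$. ∎

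**Lemma 2.** *For fixed data and each $j\ge1$, we have $\|\nabla^jQ_\theta\|\le CW^mQ_\theta$ and $\|\nabla W\|\le CW^m$. If $\zeta=1$, then also*

$$\|\nabla^j\theta_1\|\le CZ,\qquad\|\nabla^jQ_\theta\|\le CZ^m\Lambda_1^jQ_\theta.$$

*Proof.* Consider one action as a function of the parameter $\vartheta$ at which it is drawn. The $j$-th derivative of $\xi=(a-\phi^\top\vartheta)e^{-\psi^\top\vartheta}$ has norm at most $|\xi|+j/\sigma$. Since $\log\pi=-\xi^2/2-\psi^\top\vartheta+\text{const}$, we obtain

$$\|\nabla_\vartheta^j\log\pi\|\le C(1+\xi^2)(1+1/\sigma)^j.\tag{9}$$

By induction on $t$ and the chain rule, every derivative of $\theta_t$ is at most $CW^m$. The same then holds for the derivatives of $W$ and $\log Q_\theta$.

If $\zeta=1$, then $\Lambda_0\le C$. So (9) gives $\|\nabla^j\theta_1\|\le CZ$, and then $\|\nabla^j\log Q_\theta\|\le CZ^m\Lambda_1^j$.

Finally, $\nabla^jQ_\theta/Q_\theta$ is a sum of products of derivatives of $\log Q_\theta$ whose orders add up to $j$. ∎

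For $\zeta=0$, the variable $W$ has all moments. Lemma 2 and (7) then show that $J\in C^\infty$, and hence $\hat V_\zeta\in C^\infty$.

### A.2 The template

Define $\mathcal PF(\theta)=\mathbb E[F(\theta_1)]$, so that $V_\zeta=\mathcal P^\zeta J$. Split $\mathcal P=\mathcal P_0+\mathcal P_1$, where $\mathcal P_0$ is the contribution of batches in which no trajectory starts at $\mathsf C$.

Let $X_t$ be the first coordinate of $\theta_t$, conditioned on all batches being of this kind. By (4), its law does not depend on $y$, and

$$\mathcal P_0^tF(x,y)=(2/3)^{Nt}\,\mathbb E[F(X_t,y)].\tag{10}$$

**Lemma 3.** *For $t\ge1$, we have $\mathbb P(e^{X_t}\ge u)=\ell_{t-1}(u)^{-\lambda+o(1)}$ as $u\to\infty$, uniformly for bounded $x$.*

*Proof.* The upper bound follows from Lemma 1, since we condition on an event of fixed positive probability.

For the lower bound, suppose the whole first batch starts at $\mathsf A$. Then $X_1\ge x-N\kappa+\kappa\xi^2$ for a standard normal $\xi$. Hence $\mathbb P(X_1\ge v)\ge e^{-(\lambda+o(1))v}$.

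Each later batch, with a fixed positive probability, starts entirely at $\mathsf B$ and has all its standardized actions at $\mathsf B$ in $[1/\kappa,1/\kappa+1]$. On this event, (4) gives $X_{j+1}\ge e^{X_j}$ whenever $X_j\ge N\kappa(1/\kappa+1)^2$. Taking $v=\ell_t(u)$ proves the claim. ∎

**Lemma 4.** *Let $F$ be measurable with $|F|\le1$.*

*i) The function $\mathcal P_1F$ is smooth in $y$, and $|\partial_y^j\mathcal P_1F(x,y)|\le C(1+e^x)^{2j}$ with $C$ independent of $(x,y)$.*

*ii) Fix $x$ and put $\mathcal E_t=\mathcal P^tF-\mathcal P_0^tF$. For $t\ge2$ and small $h$, uniformly in $y$,*

$$|\mathcal E_t(x,y+h)-\mathcal E_t(x,y)|\le C\ell_{t-2}(1/|h|)^{-c}.$$

*Consequently, for every $t\ge1$ and $q>0$, the function $\mathcal E_t(x,\cdot)$ has regularity $(t-1,q)$ everywhere.*

*Proof.* i) Condition on all states in the batch and on the standardized actions at $\mathsf A$ and $\mathsf B$. Their law does not depend on $\theta$. Let $a_1,\dots,a_n$, with $n\ge1$, be the actions at final states, and let $r_1,\dots,r_n$ be their rewards.

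Given these actions too, (4) shows that $\theta_1=\bar\theta+\varsigma\Xi$, where $\Xi$ is standard normal in $\mathbb R^2$. The vector $\bar\theta$ collects all terms other than those from $\mathsf C,\mathsf C'$, and

$$\varsigma^2=\kappa^2\sum_i(\tfrac12+r_i)^2\ge\kappa^2/4.$$

Hence $F_\varsigma(\bar\theta):=\mathbb E[F(\bar\theta+\varsigma\Xi)]$ has derivatives of each order bounded by a constant.

For fixed $a_i$, the number $\varsigma$ does not depend on $y$. By (3), every $y$-derivative of $\bar\theta$ is at most $C(1+e^x)^2(1+\sum_i|\xi_i|)$. The $j$-th $y$-derivative of the density of $(a_i)$ is at most that density times $(1+e^x)^j$ times a polynomial in the $|\xi_i|$. Differentiating the integral over $(a_i)$ by (7) proves the claim.

ii) Splitting at the first batch that visits $\mathsf C$ gives

$$\mathcal E_t=\sum_{j<t}\mathcal P_0^j\,\mathcal P_1\,\mathcal P^{t-1-j}F.$$

By i) and (10), the increment is at most $C\sum_{j<t}\mathbb E\min\{1,|h|(1+e^{X_j})^2\}$. Split each expectation at $e^{X_j}=|h|^{-1/4}$ and apply Lemma 3 for $j\ge1$.

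The final statement follows from i) when $t=1$. For $t\ge2$, it follows from $\ell_{t-2}^{-c}=o(\ell_{t-1}^{-q})$. ∎

## B Proof of Theorem 1

**The case $\zeta\ge2$.** Let $\chi$ be smooth with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Define

$$V^u(\theta)=\int\mathcal R(\tau)\chi(W/u)Q_\theta\,d\nu.$$

By Lemma 2, the gradient of the integrand is at most $Cu^mQ_\theta$. Integrating along a segment shows that $V^u$ is $Cu^m$-Lipschitz on the ball. By (6) and Lemma 1, $|V_\zeta-V^u|\le C\ell_{\zeta-1}(u)^{-q}$. Taking $u=\|h\|^{-1/(2m)}$ gives

$$|V_\zeta(\theta+h)-V_\zeta(\theta)|\le C\ell_{\zeta-1}(1/\|h\|)^{-q}.$$

**The case $\zeta=1$.** It suffices to treat non-integer $q$. Now let $\chi\ge0$ be smooth and supported in $[-1,1]$, with $\sum_{l\in\mathbb Z}\chi(\cdot-l)=1$. Then $V_1=\sum_{l\ge0}V^{(l)}$, where

$$V^{(l)}(\theta)=\int\mathcal R(\tau)\chi(\langle\theta_1\rangle-l)Q_\theta\,d\nu.$$

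Apply Lemma 2, then Hölder's inequality and Lemma 1 with an exponent in $(q,\lambda)$. For every $j\ge0$, this gives

$$\|\nabla^jV^{(l)}\|\le Ce^{jl}\,\mathbb E\big[Z^m\mathbf 1\{\Lambda_1\ge e^{l-1}\}\big]\le Ce^{(j-q)l}.$$

With $n=\lfloor q\rfloor$, the series therefore converges in $C^n$, and

$$\|\nabla^nV_1(\theta+h)-\nabla^nV_1(\theta)\|\le C\sum_{l\ge0}e^{(n-q)l}\min\{1,e^l\|h\|\}\le C\|h\|^{q-n}.\qquad∎$$

## C Proof of Theorem 2

Let $\omega_1=1$ and $\omega_{k+1}=e^{\omega_k}$. Consecutive frequencies have ratio at least $e$. For fixed $j$, the sequence $\ell_j(\omega_k)=\omega_{k-j}$ outgrows every power of $k$.

Use one final state, with $\log\sigma=-x$ and

$$r(a)=\frac14+\frac18\sum_{k\ge1}k^{-2}\cos(\omega_ka)\in[0,\tfrac12].$$

Then

$$J(x,y)=\frac{11}{12}+\frac1{24}\sum_{k\ge1}k^{-2}\exp\big(-\tfrac12\omega_k^2e^{-2x}\big)\cos(\omega_ky).\tag{11}$$

Fix $x$. By (10), the function $f=\mathcal P_0^\zeta J(x,\cdot)$ equals a constant plus $\sum_kb_k\cos(\omega_ky)$, where $0\le b_k\le k^{-2}$. By Lemma 3,

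$$b_k\ge ck^{-2}\,\mathbb P(e^{X_\zeta}\ge\omega_k)=\ell_{\zeta-1}(\omega_k)^{-\lambda+o(1)}.\tag{12}$$

Suppose $V_\zeta$ has regularity $(\zeta-1,q)$ at $(x,y)$. By Lemma 4, so does $f$ at $y$, with some polynomial $P$.

Choose a Schwartz function $\mathcal K$ whose transform $\int\mathcal K(u)e^{-iuv}du$ is supported in $1/2<v<2$ and equals $1$ at $v=1$. All moments of $\mathcal K$ vanish, and it selects a single frequency of $f$:

$$\tfrac12b_ke^{i\omega_ky}=\int\big[f(y-u/\omega_k)-P(-u/\omega_k)\big]\mathcal K(u)\,du.$$

The range $|u|>\sqrt{\omega_k}$ contributes $O(\omega_k^{-n})$ for every $n$. On the remaining range, the bracket is $O(|u|^q\omega_k^{-q})$ if $\zeta=1$, and $O(\ell_{\zeta-1}(\sqrt{\omega_k})^{-q})$ if $\zeta\ge2$.

In both cases, $b_k=O(\ell_{\zeta-1}(\omega_k)^{-q})$. This contradicts (12) when $q>\lambda$. ∎

## D Proof of Theorem 3

**Step 1: The task.** Keep the frequencies $\omega_k$. With probability $1/2$, the final state has $\sigma=1$ and reward $r_*(a)=(1+\cos a)/4$. For each $k\ge1$ and each sign, with probability $w_k=1/(4k(k+1))$, it has $\sigma=e^{-x}$ and reward

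$$r_k^\pm(a)=\tfrac14\omega_k^{-k}\big(1\pm\cos(\omega_ka)\big).$$

Part i) holds because $\sup_k\omega_k^{j-k}<\infty$ for every $j$. Since $r_k^++r_k^-$ is constant, part ii) holds with $c_1=1/(24\sqrt e)$.

**Step 2: A formula for $V_1$.** Put $G(t)=\exp(-\kappa^2(\frac12+t)^2/2)$ and

$$\Gamma_r(y,\sigma)=\mathbb E\big[G(r(a))\,e^{i\kappa r(a)\xi/\sigma}\big],\qquad a=y+\sigma\xi.$$

The increment of $y$ is a sum of $N$ independent contributions of the form (4). Integrating out $\xi''$ gives

$$V_1(x,y)=c_0+c_1\operatorname{Re}\big(e^{iy}\varphi(x,y)^N\big),\tag{13}$$

where

$$\varphi(x,y)=\varphi_0(y)+\frac13\sum_{k,\pm}w_k\Gamma_{r_k^\pm}(y,e^{-x}),\qquad\varphi_0(y)=\frac23+\frac16\Gamma_{r_*}(y,1).$$

For $\sigma\le1$ and $\|r'\|_\infty\le1$, we claim that

$$|\Gamma_r(y,\sigma)|\le C\sigma/r(y),\tag{14}$$

$$\Gamma_r(y,\sigma)=G(0)\exp\Big(-\frac{\kappa^2r(y)^2}{2\sigma^2}\Big)+O\big(\|r\|_\infty+\|r'\|_\infty\big).\tag{15}$$

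To see this, write $r(a)\xi/\sigma=r(y)\xi/\sigma+g(\xi)$. Then $|g(\xi)|\le\|r'\|_\infty\xi^2$ and $|g'(\xi)|\le2|\xi|$. One integration by parts against $e^{i\kappa r(y)\xi/\sigma}$ gives (14). Dropping $g$ and replacing $G(r(a))$ by $G(0)$ gives (15).

**Step 3: The exceptional set.** The function $\varphi_0$ is entire, because its integrand is entire in $y$ and is at most $Ce^{C|\xi|}$ on bounded complex sets. By symmetry in $\xi$, the number $\varphi_0(0)$ is real, and it is at least $1/2$. Therefore

$$\Theta(y):=\operatorname{Re}\big(e^{iy}\varphi_0(y)^{N-1}\big)$$

is real analytic and has isolated zeros. By the Borel–Cantelli lemma, almost every $y$ also satisfies $\inf_jj^2|\sin(\omega_jy)|>0$. Fix such a $y$ with $\Theta(y)\ne0$. Constants may now depend on $y$.

**Step 4: An oscillation of $V_1$.** Let $k$ be large and put $\omega=\omega_k$. Let $y_0$ be a point of $(2\pi/\omega)\mathbb Z$ nearest to $y$, and let $y_1=y_0+\omega^{-2}$. Both lie within $5/\omega$ of $y$.

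Consider a first coordinate $z$ for which $\sigma=e^{-z}$ lies in $[e^{-\omega},\omega^{-1/2}]$. We compare the terms of $\varphi(z,y_0)$ and $\varphi(z,y_1)$.

- For $j<k$, use $1\pm\cos t\ge\frac12\sin^2t$ and $\omega_j\le\log\omega$. At both points, these give $r_j^\pm\ge ck^{-4}(\log\omega)^{-k}\ge\omega^{-1/4}$. By (14), the corresponding $\Gamma$ is $O(\omega^{-1/4})$.
- For $j>k$, we have $r_j^\pm/\sigma\le e^{-\omega}$. By (15), the corresponding $\Gamma$ is $G(0)+O(1/\omega)$ at both points.
- The ratio $r_k^+(y_1)/r_k^+(y_0)$ is $1+O(\omega^{-2})$. Since $t\mapsto\exp(-e^t)$ is Lipschitz, (15) shows that $\Gamma_{r_k^+}$ changes by $O(1/\omega)$.
- Finally, $r_k^-(y_0)=0$, whereas $r_k^-(y_1)\ge\omega^{-k-2}/10$.

Define $T(z)=1-\exp\big(-\kappa^2r_k^-(y_1)^2e^{2z}/2\big)$. It is nonnegative, and it is at least $c$ when $e^z\ge\omega^{k+2}$. The comparisons above and (15) give

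$$\varphi(z,y_0)-\varphi(z,y_1)=\tfrac13w_kG(0)T(z)+O(\omega^{-1/4}).$$

Both values equal $\varphi_0(y)+O(1/k)$, since $\sum_{j\ge k}w_j=O(1/k)$. Substituting into (13), we obtain, uniformly over this range of $z$,

$$V_1(z,y_0)-V_1(z,y_1)=\tfrac13c_1Nw_kG(0)T(z)\big(\Theta(y)+O(1/k)\big)+O(\omega^{-1/4}).\tag{16}$$

If instead $e^z<\omega^{1/2}$, the same difference is $O(1/\omega)$. This follows from $V_1=(2/3)^NJ+\mathcal P_1J$ and Lemma 4 i).

**Step 5: The remaining steps.** Put $t=\zeta-1\ge2$ and fix any $x$. Apply (10) and Lemma 4 ii) with $F=V_1$. For large $k$, the leading term of (16) has the same sign for all $z$. Hence

$$|V_\zeta(x,y_0)-V_\zeta(x,y_1)|\ge ck^{-2}\,\mathbb P(e^{X_t}\ge\omega^{k+2})-C\,\mathbb P(e^{X_t}>e^\omega)-C\omega^{-1/4}-C\ell_{t-2}(\omega)^{-c}.$$

By Lemma 3, the first term is $\ell_{t-1}(\omega)^{-\lambda+o(1)}$. The other terms are $O(\ell_{t-2}(\omega)^{-c})$, which is negligible in comparison.

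Regularity $(\zeta-2,q)$ at $(x,y)$ would bound the left side by $C\ell_{t-1}(\omega)^{-q}$. This is impossible for $q>\lambda$. ∎

## E Proofs of Propositions 1 and 2

**Proof of Proposition 1.** Every trajectory has return $1$, so $V_\zeta\equiv1$.

Suppose no inner batch visits $\mathsf C$. Then the inner scores have zero $y$-coordinate, and both versions of $U_t$ are diagonal with $yy$-entry $1$. By (2), the second coordinate $Y_2$ of $Y$ equals that of $\tilde\nabla J(\theta_\zeta,\mathcal D_o)$.

With probability at least $1/3$, the outer batch visits $\mathsf C$. Given its states and $\theta_\zeta$, the variable $Y_2$ is then a centered Gaussian with standard deviation at least $e^{X_\zeta}/(2D_o)$. Therefore

$$\min\{\mathbb P(Y_2>u),\ \mathbb P(Y_2<-u)\}\ge c\,\mathbb P(e^{X_\zeta}\ge2D_ou),\tag{17}$$

and Lemma 3 gives the tail bound.

The right side of (17) also bounds from below the probability that a sum of $B$ independent copies of $Y_2$ exceeds $u$ in absolute value. To see this, condition on $B-1$ copies and use the tail whose sign matches their sum.

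Now let $\zeta\ge2$ and take $u=kB/\beta$. Whenever $\theta^{(k)}$ lies in a fixed ball and $k$ is large, the next step has length greater than $k$ with conditional probability at least $(\log k)^{-\lambda-1}$. These probabilities are not summable. By the conditional Borel–Cantelli lemma, the iterates remain in that ball forever with probability zero. A union over integer radii completes the proof. ∎

**Proof of Proposition 2.** Representation (6) still holds. Let $S_\zeta$ be the sum of the scores in $\tau$, and let $M_t$ be the Jacobian of step (1). Write $S_t'$ and $M_t'$ for the derivatives of $S_t$ and $M_t$ with respect to $\theta_t$.

By (5), the quantities $\|S_t\|^2$, $\|S_t'\|$, $\|M_t\|^2$ and $\|M_t'\|$ have uniformly bounded expectations given the earlier batches. Those batches determine $U_t$ and $\nabla U_t$, and

$$U_{t+1}=M_tU_t,\qquad\|\nabla U_{t+1}\|\le\|M_t\|\|\nabla U_t\|+\|M_t'\|\|U_t\|^2.$$

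By induction, $\mathbb E\|U_t\|^2$ and $\mathbb E\|\nabla U_t\|$ are bounded uniformly in $\theta$. Next,

$$\nabla\log Q_\theta=\sum_{t\le\zeta}U_t^\top S_t,\qquad\|\nabla^2\log Q_\theta\|\le\sum_{t\le\zeta}\big(\|U_t\|^2\|S_t'\|+\|\nabla U_t\|\|S_t\|\big).$$

It follows that

$$\int\|\nabla^2Q_\theta\|\,d\nu\le\mathbb E\|\nabla\log Q_\theta\|^2+\mathbb E\|\nabla^2\log Q_\theta\|$$

is uniformly bounded. By (7), $\nabla V_\zeta=\mathbb E[\mathcal R(\tau)\nabla\log Q_\theta]$, and this gradient is Lipschitz.

Conditioning on the inner batches and using the policy gradient identity shows that this gradient equals $\mathbb E[Y]$. The same conditioning bounds $\mathbb E\|Y\|^2$. For $\beta\le1/L_V$, smoothness then gives

$$\mathbb EV_\zeta(\theta^{(k+1)})\ge\mathbb EV_\zeta(\theta^{(k)})+\frac\beta2\,\mathbb E\|\nabla V_\zeta(\theta^{(k)})\|^2-\frac{L_VG_V^2\beta^2}{2B}.$$

Sum over $k$ and use $0\le V_\zeta\le R$. ∎

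## F Proof of Remark 1

**Nonnegative rewards.** Since $\xi^2-1\ge-1$, a step lowers $\log\sigma$ by at most $\alpha R(H+1)$. Thus $1/\sigma$ is bounded throughout adaptation, locally uniformly in $\theta$. By (9), the proof of Lemma 2 gives $\|\nabla^jQ_\theta\|\le CZ^mQ_\theta$ for every $j$. Hence $V_\zeta\in C^\infty$ by (7).

**Signed rewards.** Modify the task of Theorem 2 as follows. Give every state $\log\sigma=-x$, start uniformly at $\mathsf A$ or $\mathsf C'$, take $H=1$, and change the reward at $\mathsf A$ to $-1$. Let $\mathcal P_0$ be the contribution of batches that start entirely at $\mathsf A$.

A trajectory from $\mathsf A$ still contributes $\kappa(\xi^2-1,0)$, and $J$ has the form (11) with different constants. So (12) holds for $\zeta=1$. It remains to show that $\mathcal P_1J$ is smooth in $y$ for fixed $x$.

Choose one action at $\mathsf C'$, with reward-to-go $\varrho\in[1/2,1]$. Averaging over this action replaces $J$ by

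$$(\bar x,\bar y)\mapsto\mathbb E\,J\big(\bar x-\kappa\varrho(\xi^2-1),\ \bar y+\kappa\varrho e^x\xi\big).$$

The factors $\exp(-\omega_k^2e^{-2\bar x}/2)$ in (11) are translates of one function whose derivatives are all bounded. Repeated integration by parts in $\xi$ therefore makes the $k$-th term of this average, and each of its derivatives, $O(\omega_k^{-n})$ for every $n$. The bounds are uniform in $\bar x$, $\bar y$ and $\varrho$.

The averaged function thus has bounded derivatives of all orders, and it can replace $F_\varsigma$ in the proof of Lemma 4 i). The rest of Appendix C applies unchanged. ∎
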